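# The Price of a Prompt: Parallel Sampling Depth Has a Plateau above the Reconstruction Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Masked diffusion models are usually asked to complete a prompt. We ask whether a prompt can make the remaining tokens harder to generate in parallel. We study this on broadcast trees with $n$ leaves, where the exponent of the unprompted depth is known to peak at the reconstruction threshold. In the binary model a prompt never increases the correlation of two leaves. Nevertheless, for every edge correlation $\theta$ above the threshold, the worst prompt forces of order $\min\{n,\sqrt{n/\varepsilon}\}$ rounds at forward Kullback–Leibler error $\varepsilon$, and this many rounds suffice for every prompt. The peak thus becomes a plateau, although the unprompted exponent tends to $0$ as $\theta\to1$. The hard prompt is a square wave, and the lower bound holds for every deterministic value-adaptive rule. With $q\ge16/\theta^3$ symbols the same order holds at every $\theta$, however weak the correlation. Prefixes and prompts drawn from the model do not have this effect, and a decoder that generates the latent tree needs logarithmically many rounds under every prompt.

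## 1 Introduction

A masked diffusion model saves model calls by filling many positions at once, and it pays by losing the dependence among them. Wen, Liang and Lu (2026), cited below as WLL, measured this trade on the leaves of a broadcast tree. The exponent of the number of rounds rises to $1/2$ as the edge correlation approaches the reconstruction threshold, and it is smaller again beyond the threshold. The reason for the decrease is that a sparse set of strongly correlated tokens nearly determines the latent ancestors. Such tokens serve as an implicit plan, so an explicit plan gains less.

These results concern generation from scratch. In use, some tokens are given, and they need not look like a sample from the model. Can a prompt make the remaining tokens harder to generate in parallel?

There is a good reason to expect that it cannot. A prompt leaves fewer tokens to generate, and in the binary model no conditioning raises the correlation of two leaves above its unconditional value. Above the threshold, however, weaker correlations lie closer to the peak. We show that a prompt can move the model all the way to the peak.

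Fix integers $b,q\ge2$ and $\theta\in(0,1)$, and consider the complete $b$-ary tree of height $h$ with $n=b^h$ leaves. The root carries a uniform symbol from $[q]=\{1,\dots,q\}$. Every other node copies its parent with probability $\theta$ and otherwise draws a fresh uniform symbol. The tokens are the symbols at the leaves. For $q=2$ this is the binary model of WLL, whose reconstruction threshold is $b\theta^2=1$ (Evans et al., 2000).

Let $D_\varepsilon(y)$ be the fewest rounds needed to complete a prompt $y$ with forward Kullback–Leibler (KL) error at most $\varepsilon$, and let $D^*_\varepsilon=\max_yD_\varepsilon(y)$. Our contributions are as follows.

- *The plateau.* In the binary model, $D^*_\varepsilon\asymp\min\{n,\sqrt{n/\varepsilon}\}$ for every $b$ and every $\theta$ above the threshold (Theorem 5). The bounds match up to constants. This determines the worst-case exponent at every $\theta$.
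- *Larger alphabets.* For $q\ge3$ the plateau begins strictly before $b\theta^2=1$. It contains any given $\theta$ once $q\ge16/\theta^3$ (Theorem 6). A prompt can therefore raise the exponent from nearly $0$ to $1/2$, both for strongly correlated bits and for weakly correlated tokens from a large alphabet.
- *Which prompts are harmless.* Prompts drawn from the model obey the unprompted upper bounds (Proposition 7). In the binary model, prompts made of $k$ intervals can force $\sqrt k$ rounds, and this is tight up to a power of $n$ that vanishes as $\theta\to1$ (Theorem 8).

| regime | no prompt, or a typical prompt | worst prompt |
|---|---|---|
| $q=2$, $b\theta^2<1$ | at most $\alpha$, with equality for no prompt (WLL) | $\alpha$ |
| $q=2$, $b\theta^2>1$ | below $1/2$ for $\theta\ge0.02$; tends to $0$ as $\theta\to1$ | $1/2$ |
| $q\ge16/\theta^3$, $b\theta<1$ | at most $1/(1+x)<1/2$; tends to $0$ as $\theta\to0$ | $1/2$ |

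*Table 1: Exponent of $n$ in the depth at fixed $\varepsilon$. Here $x=\log(1/\theta)/\log b$ and $\alpha=1/(4x)$.*

Section 2 defines the prompted depth. Section 3 recalls the cost of a round and gives an upper bound valid for all prompts. Section 4 treats the worst prompts, Section 5 treats harmless prompts and plans, and Section 6 concludes. The appendices contain the proofs.

### 1.1 Related Work

We discuss parallel decoding first and boundary conditions on trees second.

Ben-Hamu et al. (2025) express the error of a decoder through the total correlation of its batches. Wen, Liang, Lu and Lin (2026) define serial depth and compute it for several families. Their one-hot blocks have depth of order $\sqrt n$ because of hard constraints. The closest work is WLL. From it we take the model, the counting of collisions within subtrees, and the use of Doob's inequality against adaptive rules. Its upper bound below the threshold holds under every conditioning. Above the threshold, its binary bound averages over the generated values and says nothing about a given prompt.

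Our upper bound averages the chain rule over random delays. Related averaging underlies the pinning lemma (Montanari, 2008) and the analysis of uniformly random orders (Chen et al., 2025; Lavenant and Zanella, 2025). Anari et al. (2025) sample general distributions in about $\sqrt n$ rounds by verifying proposals, which the rules studied here cannot do.

A prompt is a partial boundary condition for the Ising or Potts model. Martinelli et al. (2004) showed that a constant boundary condition makes Glauber dynamics on trees fast at every temperature, and we exploit the same rigidity of the ordered phase. Külske et al. (2014) classified the homogeneous Potts phases, including the two-color phase that we use. Külske and Rozikov (2014) checked the Kesten–Stigum condition for these phases, and Gandolfo et al. (2015) studied boundary conditions that produce them. Linearized second-moment recursions like the one in Lemma 13 are standard in reconstruction (Janson and Mossel, 2004; Sly, 2008). The new step is to stack two phases, one that loses information and one that amplifies it, so that together they are critical at a chosen height.

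## 2 Broadcast Trees and Prompts

This section fixes the notation and extends the depth of WLL to prompted generation.

### 2.1 Notation and Preliminaries

We write $P$ for the law of the broadcast process, $Z_v$ for the symbol at a node $v$, and $X_i$ for the symbol at a leaf $i$. Leaves have height $0$. The nodes of each height are numbered from the left, starting at $0$. Put
$$
x=\frac{\log(1/\theta)}{\log b},\qquad \alpha=\frac1{4x},\qquad \tau=\frac{q\theta}{1-\theta},\qquad w=1+\tau .
$$
Logarithms are natural. Throughout, $h\ge1$ and $0<\varepsilon\le1/2$. The positive constants $c,C$, and those implicit in $\asymp$, depend only on $(b,q,\theta)$.

The conditional total correlation is $\mathrm{TC}(X_S\mid x_R)=\sum_{i\in S}H(X_i\mid x_R)-H(X_S\mid x_R)$. For any ordering $s_1,s_2,\dots$ of $S$, the chain rule gives
$$
\mathrm{TC}(X_S\mid x_R)=\sum_jI(X_{s_j};X_{s_1},\dots,X_{s_{j-1}}\mid x_R)=\sum_{i<j}I(X_{s_i};X_{s_j}\mid x_R,X_{s_1},\dots,X_{s_{i-1}}).\tag{1}
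$$

### 2.2 Reveal Rules and Prompted Depth

**Definition 1 (Prompted depth).** A *prompt* $y$ assigns symbols to a proper subset of the leaves, and $P^y$ is $P$ conditioned on it. A *state* is a set of revealed leaves together with their values. A *deterministic value-adaptive rule* starts from the state $y$. In round $t$ it chooses a batch $S_t$ of unrevealed leaves as a function of the state $(R_t,x_{R_t})$. It then draws these leaves independently from their conditional marginals given $x_{R_t}$. Its *divergence* is $\mathrm{KL}(P^y\|Q)$ on the unprompted leaves, where $Q$ is its output law.

The depth $D_\varepsilon(y)$ is the least $D$ such that some rule has divergence at most $\varepsilon$ and always finishes within $D$ rounds. The *worst-case depth* is $D^*_\varepsilon=\max_yD_\varepsilon(y)$.

The rule may be tailored to the prompt. A *fixed schedule* is a rule whose batches do not depend on the generated values.

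## 3 The Cost of a Round

This section recalls how the error of a rule is computed and derives an upper bound that no prompt can exceed.

### 3.1 The Cost Identity

**Proposition 2 (Ben-Hamu et al., 2025; WLL, Section 3.1).** *The divergence of a deterministic rule equals $\mathbb E\sum_t\mathrm{TC}(X_{S_t}\mid X_{R_t})$, where the rule is run on a sample from the target law. Replacing the exact conditionals by learned ones, with the same choice of batches, cannot decrease the divergence.*

We apply this with target $P^y$. By the second statement, all our lower bounds also hold for learned conditionals.

### 3.2 Staggered Blocks

The information that two blocks share is spread over pairs of their tokens. A pair is charged only if its tokens are generated together, and a random delay makes this unlikely.

**Lemma 3 (Staggered blocks).** *Partition the coordinates of a finitely valued random vector into blocks, and partition each block into at most $m$ ordered batches. Draw independent uniform delays $\omega_B\in\{0,\dots,W-1\}$, and generate the $j$th batch of block $B$ in round $j+\omega_B$. This schedule has at most $m+W-1$ rounds. Its divergence is at most*
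$$
\sum_t\sum_B\mathbb E\,\mathrm{TC}(X_{S_t\cap B}\mid X_{R_t})+\mathcal E(\omega),\qquad\text{where}\quad\mathbb E_\omega\,\mathcal E(\omega)\le\frac1W\sum_BI(X_B;X_{B^c}).
$$

The first term vanishes when the batches are single tokens. Under any prompt, a subtree shares at most $\log q$ nats with the rest of the tree. This gives the following bound.

**Proposition 4.** *For every prompt $y$, some fixed schedule attains $D_\varepsilon(y)\le\min\{n,\,(b+1)\sqrt{n\log q/\varepsilon}\}$.*

Appendix A proves both statements.

## 4 Worst-Case Prompts

This section shows that Proposition 4 is tight. The hard prompts are the *square waves* $y^\ell$, $1\le\ell\le h$. The prompt $y^\ell$ reveals the leaves $i$ that are divisible by $b$ and sets
$$
y^\ell_i=\begin{cases}1,&\lfloor i/b^\ell\rfloor\text{ even},\\2,&\lfloor i/b^\ell\rfloor\text{ odd}.\end{cases}
$$

### 4.1 The Plateau in the Binary Model

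**Theorem 5 (Plateau).** *Let $q=2$.*

1. *If $b\theta^2<1$, then $D^*_\varepsilon\asymp\min\{n,(n/\varepsilon)^\alpha\}$.*
2. *If $b\theta^2=1$, then $c\min\{n,\sqrt{n/\varepsilon}/h^2\}\le D^*_\varepsilon\le C\min\{n,\sqrt{n/\varepsilon}\}$.*
3. *If $b\theta^2>1$, then $D^*_\varepsilon\asymp\min\{n,\sqrt{n/\varepsilon}\}$.*

*In particular, for fixed $\varepsilon$ and every $\theta\in(0,1)$,*
$$
\lim_{h\to\infty}\frac{\log D^*_\varepsilon}{\log n}=\min\{\alpha,1/2\}.
$$

Part 1 is implicit in WLL and is included for comparison. The lower bounds in parts 2 and 3 are attained by square waves, for the following reason.

Below height $\ell$ every subtree sees a constant prompt and lies in an ordered phase. There the correlation decays by a factor $r<1/b$ per edge. Above height $\ell$ the two symbols cancel, and the factor returns to $\theta$. The information that all leaves below a node of height $k$ carry about it is therefore of order
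$$
\Gamma_k=(br^2)^{\min(k,\ell)}(b\theta^2)^{(k-\ell)_+},
$$
as long as this quantity is small. It first falls and then rises geometrically.

Take $b^d\asymp\sqrt{n/\varepsilon}$, and tune $\ell$ so that $\Gamma_d$ is a small constant. Then no set of generated leaves determines the ancestors between a bounded height and height $d$, so no implicit plan forms there. Yet two leaves in one subtree of height $d$ typically share at least $c\,\Gamma_d^2b^{-2d}$ nats. A rule with far fewer than $b^d$ rounds pays this amount for a constant fraction of the leaves, which exceeds the budget. No logarithmic factor is lost, because $\sum_{k\le d}\sqrt{\Gamma_k}$ is bounded. Appendix B gives the proof.

### 4.2 Larger Alphabets

For $q\ge3$ the two symbols of the square wave cancel each other but jointly suppress all other symbols. The upper part of the tree then lies in a two-color phase, which is more strongly correlated than the original process. For $j=1,2$ put
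$$
\Psi_j(z)=\Bigl(1+\frac{\tau(z-1)}{\tau+q+j(z-1)}\Bigr)^b,\qquad z\ge1 .
$$
Let $z^{(j)}$ be the largest fixed point of $\Psi_j$. The edge correlation of the two-color phase is
$$
\lambda=\frac{\tau z^{(2)}}{(\tau+2)z^{(2)}+q-2}.
$$
For $q=2$ we have $\lambda=\theta$.

**Theorem 6 (Larger alphabets).** *Suppose that $b\theta>1$ and $b\lambda^2>1$, or that $q\ge16/\theta^3$. Then $D^*_\varepsilon\asymp\min\{n,\sqrt{n/\varepsilon}\}$, and the lower bound is attained by a square wave.*

When $q\ge3$ and $b\theta>1$, the fixed point $z^{(2)}$ is simple and exceeds $1$ (Lemma 10). Hence $\lambda>\theta$, and $\lambda$ is continuous in $\theta$. The plateau thus extends strictly below $\theta=b^{-1/2}$. For $b=2$ and $q=3$ it contains every $\theta\ge0.64$.

## 5 Harmless Prompts and Plans

The square wave is unlikely under the model and consists of many intervals. This section shows that both features matter, and then considers decoders that generate a plan.

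### 5.1 Prompts Drawn from the Model

Let $q=2$ and $b\theta^2>1$. For $0.02\le\theta\le0.98$, let $\bar a(\theta)<1/2$ be the exponent $a_{\mathrm{bin}}(\theta)$ in the upper bound of WLL (Section 4.2). For $\theta>0.98$ put
$$
\bar a(\theta)=\frac{2x}{1-2x}+\frac{\log b}{(b-1)\log\frac1{3(1-\theta^2)}} .
$$
This expression decreases in $b$ and in $\theta$. It is less than $0.39$ and tends to $0$ as $\theta\to1$.

**Proposition 7 (Typical prompts).** *Fix a set $R$ of leaves, possibly empty, and draw the prompt $y=X_R$ from $P$. In each of the following cases, a fixed schedule with at most $C_\gamma(n/\varepsilon)^\gamma$ rounds has expected divergence at most $\varepsilon$:*

1. *$q=2$, $b\theta^2>1$, $\theta\ge0.02$ and $\gamma>\bar a(\theta)$;*
2. *$q\ge2$, $b\theta<1$ and $\gamma=1/(1+x)$.*

Together with Theorems 5 and 6 this gives Table 1. In the Gaussian model of WLL there is no such gap. Its conditional correlations do not depend on the revealed values and decrease as leaves are revealed, so its upper bounds hold under every prompt.

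### 5.2 Prompts with Few Intervals

Let $D^{[k]}_\varepsilon$ be the largest depth over prompts whose positions form at most $k$ intervals.

**Theorem 8 (Few intervals).** *In case 1 of Proposition 7, put $L=(n/\varepsilon)^\gamma$. For $1\le k\le n$,*
$$
c\min\{k,\sqrt{k/\varepsilon}\}\le D^{[k]}_\varepsilon\le C_\gamma\bigl(L+h\sqrt{kL/\varepsilon}\bigr).
$$
*The lower bound is attained by a prompt of at most $k$ tokens.*

A prefix, whatever its values, therefore keeps the exponent at most $\bar a(\theta)$. For $\theta$ near $1$, the worst-case depth is $\sqrt k$ up to a small power of $n$.

### 5.3 Generating the Plan

Under any prompt the nodes form a Markov chain on the tree. Generating one level per round is thus exact and takes $h+1$ rounds. Now suppose, as in WLL, that the decoder generates the leaves and the nodes of height at least $s\ge1$, and that the error is measured on their joint law. Each plan unit then covers $m=b^s$ leaves.

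**Corollary 9 (Coarse plans).** *Under the hypotheses of Theorem 6, the worst-case depth of this decoder lies between $c\min\{m,\sqrt{n/\varepsilon}\}$ and $h-s+1+C\min\{m,\sqrt{n/\varepsilon}\}$.*

## 6 Conclusion

A prompt can make parallel generation polynomially slower, even when it weakens every correlation. In the binary model the worst-case exponent reaches $1/2$ at the reconstruction threshold and stays there. The implicit plan of strongly correlated tokens survives typical prompts and prefixes, but a square wave removes it. An explicit plan is unaffected, so its worst-case benefit does not shrink above the threshold.

The lower bounds concern deterministic rules, and mixtures of rules can behave differently (Li et al., 2026). We have not removed the factor $h^2$ exactly at the binary threshold. For $q\ge3$ we have not located the start of the plateau, since the conditions of Theorem 6 are only shown to be sufficient.

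## Appendix A. Staggered Blocks

**Proof of Lemma 3.** By the chain rule and the monotonicity of mutual information, the expected cost of round $t$ is at most
$$
\sum_B\mathbb E\,\mathrm{TC}(X_{S_t\cap B}\mid X_{R_t})+\sum_BI(X_{S_t\cap B};X_{S_t\setminus B}\mid X_{R_t}).
$$
Let $\mathcal E(\omega)$ be the sum over $t$ of the second term. Fix a block $B$ and the delays of all other blocks. Let $U_j$ be the $j$th batch of $B$, and let $V_t=X_{S_t\setminus B}$, which does not depend on $\omega_B$. Put $I_{j,t}=I(U_j;V_t\mid U_{<j},V_{<t})\ge0$. Two applications of the chain rule give $\sum_{j,t}I_{j,t}=I(X_B;X_{B^c})$.

The block $B$ contributes $\sum_jI_{j,j+\omega_B}$ to $\mathcal E(\omega)$. Different delays select disjoint sets of pairs $(j,t)$, so the average contribution is at most $I(X_B;X_{B^c})/W$. ∎

**Proof of Proposition 4.** Sequential generation is exact, so we may assume that $A=\sqrt{n\log q/\varepsilon}$ is less than $n$. Choose $d$ with $A/b<b^d\le A$. Take as blocks the unprompted leaves of the subtrees of height $d$, with single leaves as batches. Under $P^y$ the root of such a subtree separates its block from the others, so $I(X_B;X_{B^c})\le\log q$.

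With $W=\lceil A^2/b^d\rceil$, the divergence averaged over the delays is at most $nb^{-d}\log q/W\le\varepsilon$. Some choice of delays therefore meets the budget. The number of rounds is at most $b^d+W-1\le(b+1)A$. ∎

## Appendix B. The Square Wave

This appendix proves Theorem 6, parts 2 and 3 of Theorem 5, the lower bound of Theorem 8, and Corollary 9. We assume throughout that $b\theta>1$ or $q\ge16/\theta^3$. The prompt $y$ is the restriction of $y^\ell$ to the leftmost subtree with $N$ leaves, and the statements below concern nodes of this subtree. Except in Theorem 8, we take $N=n$.

### B.1 Tools

Given a state, let $p_v$ be the law of $Z_v$ conditioned only on the revealed leaves below $v$. It is a point mass at a revealed leaf and uniform at an unrevealed leaf. At an internal node,
$$
p_v(a)\propto\prod_{u\text{ child of }v}\bigl(1+\tau p_u(a)\bigr).\tag{2}
$$
Given the whole state, $Z$ is a Markov chain on the tree. Its transition matrix from the parent of $v$ to $v$ is $K[p_v]$, where $K[p](a,a')=(1+\tau\mathbf 1_{a=a'})\,p(a')/(1+\tau p(a))$. Writing $p(f)=\sum_ap(a)f(a)$, we have
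$$
K[p]f(a)=p(f)+\kappa_a\bigl(f(a)-p(f)\bigr),\qquad\kappa_a=\frac{\tau p(a)}{1+\tau p(a)}.\tag{3}
$$

Let $|f|$ be the Euclidean distance from $f\in\mathbb R^q$ to the constants. This is a Hilbert norm on $\mathbb R^q$ modulo constants. Each $K[p]$ acts on this quotient, and $\|\cdot\|$ denotes the operator norm there. We write $e_a$ for the indicator of the symbol $a$.

If $v$ is unrevealed, then $p_v\ge w^{-b}/q$ by (2). Hence the entries of $K[p_v]$, and the conditional marginal of $Z_v$, are at least $c_0=w^{-b-1}/q$. On the compact set $\{p\ge w^{-b}/q\}$, the map $p\mapsto K[p]$ is Lipschitz. Each $K[p]$ is a product of the invertible broadcast channel and two positive diagonal matrices, so $\|K[p]^{-1}\|\le C$ on this set. These facts remain true for nodes of height at most $d$ if nodes of height greater than $d$ have also been revealed.

**Lemma 10 (Fixed points).** *Let $j\in\{1,2\}$, and suppose that $\Psi_j(z^-)>z^-$ for some $z^->1$. Then $z^{(j)}$ is the only fixed point in $(z^-,\infty)$, and $0<\Psi_j'(z^{(j)})<1$. Some iterate of $\Psi_j$ is a strict contraction of $[z^-,w^b]$. If $b\theta>1$, the hypothesis holds for all $z^->1$ close to $1$.*

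**Proof.** For $s>1$, the difference $s-\Psi_j(s^b)^{1/b}$ is a smooth positive multiple of
$$
\Pi_j(s)=js^b-\tau(s+\dots+s^{b-1})+q-j .
$$
This polynomial is negative at $s^-=(z^-)^{1/b}$ and positive for large $s$. If $q=j$, Descartes' rule allows one positive root, counted with multiplicity. If $q>j$, it allows two, and one of them lies in $(0,s^-)$ because $\Pi_j(0)>0$. In both cases exactly one root exceeds $s^-$, and it is simple. This gives the first two claims.

The map $\Psi_j$ is increasing and bounded by $w^b$. Its iterates therefore preserve $[z^-,w^b]$ and converge uniformly there to $z^{(j)}$, so their derivatives tend uniformly to $0$. The last claim follows from $\Psi_j(1)=1$ and $\Psi_j'(1)=b\theta$. ∎

### B.2 The Chain Selected by the Prompt

Let $\bar p_v$ be the value of $p_v$ in the state $y$, and let $\bar K_v=K[\bar p_v]$. For the leftmost node of height $k\ge1$ we write $\bar p_k$ and $K_k$. By (2), $\bar p_k\propto(z_k,z_k',1,\dots,1)$, where $z_k\ge z'_k\ge1$ are defined as follows.

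Up to height $\ell$ we have $z_k'=1$, $z_1=w$ and $z_k=\Psi_1(z_{k-1})$. For $k\ge\ell$, put
$$
F(z,z')=1+\frac{\tau(z-1)}{\tau+q-2+z+z'},\qquad F_k=F(z_k,z_k'),\qquad F_k'=F(z_k',z_k).
$$
Then
$$
z_{k+1}=F_k^{\lceil b/2\rceil}(F_k')^{\lfloor b/2\rfloor},\qquad z'_{k+1}=F_k^{\lfloor b/2\rfloor}(F_k')^{\lceil b/2\rceil}.\tag{4}
$$
Indeed, every node of height $k$ has $\bar p_v=\bar p_k$ up to exchanging the symbols $1$ and $2$. For $k\ge\ell$, the nodes with even number have $\bar p_k$ and those with odd number have the exchanged vector. For even $b$ the two vectors coincide once $k>\ell$.

All $z_k$ are at most $w^b$. We also need the sequence $\hat z_1=w^b$, $\hat z_{k+1}=\Psi_1(\hat z_k)$.

**Lemma 11 (Two phases).** *There are constants $c_1>0$ and $\ell_0\ge1$ such that, for $\ell\ge\ell_0$,*
$$
|z_k-z^{(1)}|+|\hat z_k-z^{(1)}|\le Ce^{-c_1k}\quad(k\le\ell),
$$
$$
|z_k-z^{(2)}|+|z'_k-z^{(2)}|\le Ce^{-c_1(k-\ell)}\quad(k\ge\ell).
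$$
*If $q\ge16/\theta^3$, then $b\lambda^2>1$.*

**Proof.** For $k\ge\ell$, equation (4) gives
$$
\frac{z_{k+1}}{z'_{k+1}}-1\le\frac{F_k}{F'_k}-1=\frac{\tau(z_k-z_k')}{\tau z_k'+z_k+z_k'+q-2}\le\frac\tau{\tau+2}\Bigl(\frac{z_k}{z_k'}-1\Bigr).\tag{5}
$$
Thus $z_k-z_k'$ and $z'_{k+1}-\Psi_2(z'_k)$ decay geometrically in $k-\ell$. A strict contraction perturbed by geometrically decaying errors converges geometrically. By Lemma 10, it suffices to verify two claims.

(a) $\Psi_1(z)>z$ for some $z\in(1,w]$.

(b) There are constants $k_1$ and $z^->1$ such that $\Psi_2(z^-)>z^-$ and $z_k'\ge z^-$ for all $k\ge\ell+k_1$.

*The case $b\theta>1$.* Claim (a) is part of Lemma 10. For (b), choose $\delta>0$ with $b\tau>\tau+q+\delta$. By (5) there is $k_1\ge1$ such that $z_k\le(1+\delta)z_k'$ for $k\ge\ell+k_1$. For these $k$ we have $z'_{k+1}\ge\Phi(z_k')$, where $\Phi(z)=F(z,(1+\delta)z)^b$. The function $\Phi$ is increasing, with $\Phi(1)=1$ and $\Phi'(1)>1$. It therefore preserves $[z^-,\infty)$ for every $z^->1$ close to $1$.

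Moreover, $z'_{\ell+1}\ge F_\ell\ge1+c$, since $z_\ell\ge\min\{w,z^{(1)}\}$. Also $z'_{k+1}-1\ge F'_k-1\ge c(z'_k-1)$ for $k>\ell$. Hence $z'_{\ell+k_1}$ is bounded away from $1$ uniformly in $\ell$, which proves (b).

*The case $q\ge16/\theta^3$.* Here $\theta^2\tau\ge16$. We also use the identity $\tau+q=\tau/\theta$. If $z\ge z'\ge1$ and $\zeta=z+z'-2\ge\tau$, then
$$
F(z,z')-1\ge\frac12\cdot\frac{\tau\zeta}{\tau/\theta+\zeta}\ge\frac{\theta\tau}4\ge\sqrt\tau ,
$$
so $F(z,z')^2>1+\tau$. Taking $(z,z')=(w,1)$ proves (a).

The same estimate shows that the inequality $z_k+z_k'-2\ge\tau$, which holds at $k=1$, passes from $k$ to $k+1$ whenever $z_{k+1}\ge F(z_k,z_k')^2$. This covers every step except $b=2$, $k=\ell$. In that step $z_{\ell+1}=z'_{\ell+1}=F_\ell$, and $F_\ell$ tends to the largest root of $\Pi_1$ as $\ell\to\infty$. This root exceeds $1+\tau/2$, because $\Pi_1(1+\tau/2)=q-\tau^2/4<0$. So the inequality holds for all $k$ when $\ell\ge\ell_0$.

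By (5), $z_k\le2z_k'$ for $k\ge\ell+k_1$. Then $z_k'\ge(\tau+2)/3\ge z^-:=1+\tau/4$. Since $F(z^-,z^-)-1\ge\theta\tau/6$, we get $\Psi_2(z^-)-1\ge4\tau/9>\tau/4$. This proves (b). Finally, $z^{(2)}>\tau/4$ gives
$$
\frac1\lambda\le1+\frac2\tau+\frac{4q}{\tau^2}\le\frac{11}8<\sqrt2 .\qquad∎
$$

From now on $\ell\ge\ell_0$. Put $r=\Psi_1'(z^{(1)})/b\in(0,1/b)$ and
$$
g_k=r^{\min(k,\ell)}\lambda^{(k-\ell)_+},\qquad\Gamma_k=b^kg_k^2 .
$$
Let $\delta_k=e^{-c_1k}$ for $k<\ell$ and $\delta_k=e^{-c_1(k-\ell)}$ for $k\ge\ell$, so that $\sum_k\delta_k\le C$.

**Lemma 12 (Transmission along a path).**

1. *If $v$ has height $k\ge1$, then $\|\bar K_v\|=\|K_k\|\le(1+C\delta_k)\,g_{k+1}/g_k$. If $k\ge\ell$, then also $\|\bar K_v-K_k\|\le C\delta_k$.*
2. *For $1\le k\le k'$ we have $|K_{k'-1}\cdots K_ke_1|\ge c\,g_{k'}/g_k$.*

**Proof.** Exchanging two symbols is an isometry, so $\|\bar K_v\|=\|K_k\|$.

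Let $k\le\ell$. By (3), $e_1$ is an eigenvector of $K_k$ modulo constants. Its eigenvalue $r_k=K_k(1,1)-K_k(2,1)$ is a convex combination of $\kappa_1$ and $\kappa_2$, and $\kappa_1\ge\kappa_2$. On the orthogonal complement of $e_1$, the matrix acts as the scalar $\kappa_2$. Hence $\|K_k\|=r_k$. Differentiating $\Psi_1$ gives $br_k=z_k\Psi_1'(z_k)/\Psi_1(z_k)$, so $|r_k-r|\le Ce^{-c_1k}$ by Lemma 11.

Let $k\ge\ell$. By Lemma 11, $\bar K_v$ is within $C\delta_k$ of $K[p_*]$, where $p_*\propto(z^{(2)},z^{(2)},1,\dots,1)$. By (3), $K[p_*]$ has the eigenvector $e_1-e_2$ with eigenvalue $\kappa_1=\lambda$. For $q\ge3$, its other eigenspaces are spanned by $e_1+e_2$ and by the zero-sum functions supported on $\{3,\dots,q\}$. The three spaces are orthogonal, and all eigenvalues lie in $[\kappa_3,\kappa_1]$. Thus $\|K[p_*]\|=\lambda$, which proves part 1.

For part 2, each factor of height $j\le\ell$ multiplies $e_1$ by $r_j$. For the higher factors, consider the cone of functions with $f(1)=\max f$ and $f(2)=\min f$, which contains $e_1$. We have $\kappa_1\ge\kappa_2\ge\kappa_a$ for $a\ge3$. By (3), $K_j$ therefore preserves the cone and multiplies $f(1)-f(2)$ by at least $\kappa_2$. At height $j>\ell$ we have $\kappa_2\ge c$ and $|\kappa_2-\lambda|\le C\delta_j$. The errors $\delta_j$ are summable, and $|f|\ge(f(1)-f(2))/\sqrt2$. ∎

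### B.3 Stability under Generated Leaves

Run a rule on a sample from $P^y$, and let $p_v(t)$ be the value of $p_v$ before round $t$. The next lemma shows that no rule can move the chain far from the one that the prompt selects.

**Lemma 13 (Stability).** *There is a constant $\eta_0>0$ with the following property. Suppose that $d\ge\ell$ and $\sum_{k=\ell}^d\sqrt{\Gamma_k}\le\eta_0$. Then every rule, even one that generates nodes of height greater than $d$, satisfies*
$$
\mathbb E\sup_t\|p_v(t)-\bar p_v\|_1^2\le C\,\Gamma_k
$$
*at every node $v$ of height $k\in[1,d]$.*

**Proof.** Let $\pi_v$ be the law of $Z_v$ under $P^y$. Let $Y_v$ be the values of all leaves below $v$, and let $p_v^\infty$ be the value of $p_v$ once they are revealed. Put
$$
\xi_v(a)=\frac{P^y(Y_v\mid Z_v=a)}{P^y(Y_v)}-1,\qquad\chi_k=\max_{v\text{ of height }k}\mathbb E|\xi_v|^2 .
$$
Then $\mathbb E\xi_v=0$, $\pi_v(\xi_v)=0$ and $p_v^\infty\propto\bar p_v(1+\xi_v)$. By Appendix B.1, $c\le1+\xi_v\le C$ and $|\xi_v|\asymp\|\xi_v\|_\infty\asymp\|p^\infty_v-\bar p_v\|_1$.

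*Step 1: a recursion.* Let $v$ have height $k+1\ge2$ and children $u_1,\dots,u_b$. Put $\psi_i=\bar K_{u_i}\xi_{u_i}$, so that $\pi_v(\psi_i)=\pi_{u_i}(\xi_{u_i})=0$. Let $\widetilde{\mathbb E}$ refer to the product of the laws of $Y_{u_1},\dots,Y_{u_b}$. Under this product the $\psi_i$ are independent and centered.

Relative to the product, the law of $Y_v$ given $Z_v=a$ has density $\Lambda(a)=\prod_i(1+\psi_i(a))$. Hence $\xi_v=\Lambda/\pi_v(\Lambda)-1$ and
$$
\mathbb E|\xi_v|^2=\widetilde{\mathbb E}\,\frac{|\Lambda|^2}{\pi_v(\Lambda)} .
$$
Put $\Xi=\sum_{i\ne j}|\psi_i||\psi_j|$. The $\psi_i$ are bounded, so $\Lambda=1+\sum_i\psi_i+O(\Xi)$. Also $\pi_v(\Lambda)=1+O(\Xi)$ and $\pi_v(\Lambda)\ge c$. Therefore
$$
\frac{|\Lambda|^2}{\pi_v(\Lambda)}\le\Bigl|\sum_i\psi_i\Bigr|^2+C\,\Xi\sum_i|\psi_i| .
$$
The first term has expectation at most $b\|K_k\|^2\chi_k$. Every monomial of the second involves at least two different children, so its expectation is at most $C\chi_k^{3/2}$. By Lemma 12,
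$$
\chi_{k+1}\le\frac{\Gamma_{k+1}}{\Gamma_k}\bigl(1+C\delta_k+C\sqrt{\chi_k}\bigr)\chi_k.\tag{6}
$$

*Step 2: rigidity of the ordered phase.* We claim that at height $k$, whatever the values of the leaves,
$$
p_v^\infty(a)\ge\frac1{\hat z_k+q-1}\qquad\text{for all }a.\tag{7}
$$
A probability vector that satisfies (7) is a convex combination of the probability vectors proportional to $\mathbf 1+(\hat z_k-1)e_a$. If $u$ satisfies (7) at height $k$, then $\mathbf 1+\tau p_u^\infty$ is thus a nonnegative combination of the vectors $\mathbf 1+(s-1)e_a$, where $s^b=\hat z_{k+1}$. The same holds at a leaf, with $s=w$.

A coordinatewise product of $b$ such vectors has entries $s^{n_a}$ with $\sum_an_a=b$. These entries are at least $1$ and sum to at most $s^b+q-1$. The product therefore satisfies $f(a)\ge\sum_{a'}f(a')/(\hat z_{k+1}+q-1)$. This inequality is linear in $f$, so (2) proves (7) by induction.

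Now let $v$ have height $k\le\ell$, and suppose by symmetry that the prompt below it uses the symbol $1$. Draw $Y_v$ conditionally on only this part of the prompt. Then $p_v^\infty$ has mean $\bar p_v$. For $a\ne1$, the mean $\bar p_v(a)=1/(z_k+q-1)$ exceeds the bound (7) by at most $Ce^{-c_1k}$, by Lemma 11.

The mean absolute deviation of a random variable is at most twice the gap between its mean and any lower bound. Hence $\|p_v^\infty-\bar p_v\|_1$ has mean at most $Ce^{-c_1k}$. Passing to $P^y$ multiplies probabilities by at most $\max_a\pi_v(a)/\bar p_v(a)\le C$. Thus $\chi_k\le Ce^{-c_1k}$ for $k\le\ell$.

*Step 3: iteration.* By Step 2, $\sum_{k<\ell}\sqrt{\chi_k}\le C$. Iterating (6) gives a constant $C_1$ such that $\chi_k\le C_1\Gamma_k$ whenever $\sum_{\ell\le j<k}\sqrt{\chi_j}\le1$. With $\eta_0=C_1^{-1/2}$, induction gives $\chi_k\le C_1\Gamma_k$ for all $k\le d$.

*Step 4: adaptive rules.* Let $P'$ be the product of the $P^y$-law of the subtree of $v$ and the $P^y$-law of all other nodes. Since $\pi_v\ge c_0$, we have $dP^y/dP'\le1/c_0$.

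Run the rule on a sample from $P'$, and let $\mu_t$ be the conditional law of $Z_v$ given the state before round $t$. The rule is deterministic, so it reaches a reachable state exactly when the revealed coordinates take the values of that state. Hence $\mu_t\propto\pi_v\,p_v(t)/\bar p_v$, which gives $\|p_v(t)-\bar p_v\|_1\le C\|\mu_t-\pi_v\|_1$.

Under $P'$, the process $\mu_t$ is a martingale that starts at $\pi_v$ and ends at $\pi_v(1+\xi_v)$. Doob's $L^2$ inequality bounds the expectation of $\sup_t\|\mu_t-\pi_v\|_1^2$ by $C\chi_k$. Changing back to $P^y$ completes the proof. ∎

### B.4 Assembly

**Proposition 14.** *Suppose that $b\lambda^2\ge1$. There are constants $c_2>0$ and $d_0$ such that, for every $d\ge d_0$ with $b^d\le N$, some $\ell\le d$ has the following property. Every rule with at most $c_2b^d$ rounds, even one that generates nodes of height greater than $d$, has divergence at least $c_2Nb^{-2d}$ if $b\lambda^2>1$, and at least $c_2Nb^{-2d}/d^4$ if $b\lambda^2=1$.*

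**Proof.** We choose a small $\Delta\in(0,1)$, then a large $k_0$ and a small $\eta\le\eta_0$, and finally $d_0$. The constants in (8) and (9) do not depend on these choices.

*The choice of $\ell$.* The sum in Lemma 13 equals
$$
\Sigma(\ell)=(br^2)^{\ell/2}\sum_{j=0}^{d-\ell}(b\lambda^2)^{j/2}.
$$
Let $\ell$ be the least positive integer with $\Sigma(\ell)\le\eta$. As $d\to\infty$, we have $\Sigma(d)\to0$, while $\Sigma$ diverges at every fixed argument. Hence $\ell_0<\ell\le d$ for $d\ge d_0$. Since $\Sigma(\ell-1)\le C\,\Sigma(\ell)$, minimality gives $\Sigma(\ell)\ge\eta/C$. Therefore $\sqrt{\Gamma_d}\ge c\eta$ if $b\lambda^2>1$, and $\sqrt{\Gamma_d}\ge c\eta/d$ if $b\lambda^2=1$.

*Good leaves.* Call an unprompted leaf $i<N$ *eligible* if $\lfloor i/b^\ell\rfloor$ is divisible by $2b^{k_0}$. There are at least $N/(4b^{k_0})$ eligible leaves. The ancestor $v_k$ of an eligible leaf at height $k$ has $\bar K_{v_k}=K_k$ whenever $1\le k\le\ell+k_0$. Put
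$$
\Delta_i=\sum_{k=k_0}^{d-1}\sup_t\bigl\|K[p_{v_k}(t)]-K_k\bigr\| .
$$
Lemmas 12 and 13 give
$$
\mathbb E\Delta_i\le C\sum_{k>\ell+k_0}\delta_k+C\sum_{k=k_0}^d\sqrt{\Gamma_k}\le C\bigl(e^{-c_1k_0}+(br^2)^{k_0/2}+\eta\bigr).\tag{8}
$$
Call an eligible leaf *good* if $\Delta_i\le\Delta$. Choose $k_0$ and $\eta$ so that the right side of (8) is at most $\Delta/2$. By Markov's inequality, the expected number of good leaves is at least $N/(8b^{k_0})$.

*Pairs of good leaves.* Fix a run and a round. Let $i,j$ be unrevealed good leaves whose nearest common ancestor $v$ has height $k\le d$. Let $\pi\ge c_0$ be the current conditional law of $Z_v$.

If $k>k_0$, let $A=K_{k-1}\cdots K_{k_0}$, and let $A_i,A_j$ be the corresponding products of the current transition matrices above $i$ and $j$. Expanding the product and using Lemma 12,
$$
\|A_i-A\|\le(e^{C\Delta}-1)\prod_{k'=k_0}^{k-1}\|K_{k'}\|\le C\Delta\,\frac{g_k}{g_{k_0}}\le C\Delta\,|Ae_1| .\tag{9}
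$$
The same bound holds for $A_j$. We have $c_0|f|^2\le\operatorname{Var}_\pi f\le|f|^2$. For small enough $\Delta$, it follows that
$$
\operatorname{Cov}_\pi(A_ie_1,A_je_1)\ge\tfrac12c_0|Ae_1|^2\ge c\,g_d^2 .
$$
If $k\le k_0$, this inequality holds with $A=A_i=A_j=I$.

The lowest $\min(k,k_0)$ transition matrices on each side have bounded inverses. There are thus functions $f_i,f_j$ with $|f_i|,|f_j|\le C^{k_0}$ whose conditional expectations given $Z_v$ and the state equal $A_ie_1$ and $A_je_1$ up to constants. The two leaves are independent given $Z_v$ and the state. Hence $f_i(X_i)$ and $f_j(X_j)$ have conditional covariance at least $cg_d^2$. By Pinsker's inequality this covariance is at most $|f_i||f_j|\sqrt{2I(X_i;X_j\mid x_{R_t})}$. With $k_0$ now fixed,
$$
I(X_i;X_j\mid x_{R_t})\ge c\,g_d^4=c\,\Gamma_d^2\,b^{-2d}.\tag{10}
$$

*Counting.* We follow the collision count of WLL. Order a batch arbitrarily and apply the first identity in (1). Every good leaf contributes at least the bound (10), unless it is the first good leaf of the batch in its subtree of height $d$. There are at most $N/b^d$ such exceptions in each round. By Proposition 2, a rule with at most $D$ rounds has divergence at least
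$$
c\,\Gamma_d^2\,b^{-2d}\Bigl(\frac N{8b^{k_0}}-\frac{DN}{b^d}\Bigr).
$$
For $D\le b^{d-k_0}/16$, the lower bounds on $\Gamma_d$ give the claim. ∎

**Proof of Theorem 6 and of parts 2 and 3 of Theorem 5.** The upper bounds follow from Proposition 4. In Theorem 5 we have $b\theta>1$ and $\lambda=\theta$. In Theorem 6 we have $b\lambda^2>1$, by hypothesis or by Lemma 11.

Take $N=n$. Put $U=\sqrt{c_2n/\varepsilon}$ if $b\lambda^2>1$, and $U=\sqrt{c_2n/\varepsilon}/h^2$ if $b\lambda^2=1$. If $\min\{n,U\}\le b^{d_0}$, the bound $D^*_\varepsilon\ge1$ suffices. Otherwise let $d$ be the largest integer with $d\le h$ and $b^d<U$. Then $d\ge d_0$, and the divergence in Proposition 14 exceeds $\varepsilon$. Hence
$$
D_\varepsilon(y^\ell)>c_2b^d\ge\frac{c_2}b\min\{n,U\}.\qquad∎
$$

**Proof of the lower bound in Theorem 8.** Repeat the preceding argument with $N$ the largest power of $b$ that is at most $k$. ∎

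**Proof of Corollary 9.** For the lower bound, repeat the same argument with $d\le s-1$ in place of $d\le h$.

For the upper bound, generate the plan level by level, which takes $h-s+1$ rounds and has no error. The units are then independent, so generating each of them sequentially takes $m$ further rounds and has no error. If $\sqrt{n\log q/\varepsilon}<m$, use instead the proof of Proposition 4, which applies unchanged given the plan. ∎

## Appendix C. Harmless Prompts

This appendix proves part 1 of Theorem 5, Proposition 7 and the upper bound of Theorem 8. For $q=2$ we write the symbols as $\pm1$.

### C.1 The Path Formula

Let $q=2$, and let $i,j\notin R$ be leaves whose nearest common ancestor has height $t$. For each interior node $v$ of their path, consider the revealed leaves that attach to the path at $v$. Let $\phi_v(\pm)$ be the probability of their values given $Z_v=\pm1$.

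**Lemma 15 (Path formula).** *We have $I(X_i;X_j\mid x_R)\asymp\operatorname{Cov}(X_i,X_j\mid x_R)^2$ and*
$$
\operatorname{Cov}(X_i,X_j\mid x_R)=\theta^{2t}\,\frac{\prod_v\phi_v(+)\phi_v(-)}{P(x_R)^2}\le\theta^{2t},\qquad P(x_R)=\mathbb E\prod_v\phi_v(Z_v).\tag{11}
$$

**Proof.** The mutual information is at least half the squared covariance, by Pinsker's inequality. It is at most the $\chi^2$ information, which for a binary pair is the squared correlation. Both conditional variances are at least $1-\theta^2$, which gives the first claim.

The matrix $P(X_i=\cdot,X_j=\cdot,x_R)$ is $1/2$ times an alternating product of $2t$ channel matrices, each of determinant $\theta$, and the matrices $\operatorname{diag}\phi_v$. The covariance of two signs is four times the determinant of their joint law. This gives the identity in (11). Each $Z_v$ is uniform, so Jensen's inequality gives $P(x_R)\ge\prod_v\sqrt{\phi_v(+)\phi_v(-)}$, which is the inequality. ∎

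**Proof of part 1 of Theorem 5.** For $b\theta^2<1$, WLL (Section 4.1) prove the lower bound $c\min\{n,(n/\varepsilon)^\alpha\}$ for the empty prompt. Their schedule takes at most one leaf from each subtree of height $d$ per round and has $b^d$ rounds. By (1) and (11), its divergence under any prompt is at most $Cn\sum_{t>d}b^{t-d}\theta^{4t}\le Cn\theta^{4d}$. This gives the upper bound. ∎

### C.2 Prompts Drawn from the Model

**Proof of Proposition 7, case 1.** We use the multistage schedules of WLL and skip the prompted positions. Let $V_s$ be the set of leaves divisible by $b^s$. First generate $V_h$. Then, for $s=h,\dots,1$, generate $V_{s-1}\setminus V_s$, taking at most one leaf from each subtree of height $H_s\ge s$ per round. Stage $s$ has at most $b^{H_s-s+1}$ rounds. After averaging over the prompt, each of its batches is conditioned on a fixed set that contains $V_s$, with values drawn from $P$.

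For $\theta\le0.98$, WLL (Appendix D) bound the expected cost of each leaf of such a batch for every conditioning set that contains $V_s$. Their estimate therefore applies unchanged. For every $\gamma'>a_{\mathrm{bin}}(\theta)$ it gives error $\varepsilon$ in $C_{\gamma'}h(nh^2/\varepsilon)^{\gamma'}$ rounds. Taking $\gamma'<\gamma$ absorbs the powers of $h$.

Now let $\theta>0.98$. Put $T=b\theta^2$, $\nu=1/(1-2x)$ and $\beta=(3(1-\theta^2))^{b-1}$, so that $T^\nu=b$ and $b\beta<1$. Consider a conditioning set $R'\supseteq V_s$. By Lemma 15,
$$
I(X_i;X_j\mid X_{R'})\le C\,\mathbb E\sqrt{\operatorname{Cov}(X_i,X_j\mid X_{R'})}\le C\prod_vB_v,\qquad B_v=\sum\sqrt{\phi_v(+)\phi_v(-)}\le1 .
$$
The sum runs over the values of the leaves that attach at $v$. (Abbe et al. (2021) use these Bhattacharyya coefficients to prove contraction of belief propagation.) The coefficient $B_v$ is a product over the branches that attach at $v$. The factor of a branch is $\mathbb E\sqrt{1-M^2}\le\sqrt{1-\mathbb EM^2}$, where $M$ is the conditional mean of $Z_v$ given that branch.

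Consider the branch of a child of $v$ that has height $k\ge s$ and is off the path. Let $U$ be the sum of the $b^{k-s}$ leaves of $V_s$ below it. Then $\mathbb EM^2\ge\operatorname{corr}^2(Z_v,U)$, and summing the covariances gives
$$
\frac1{\operatorname{corr}^2(Z_v,U)}=\frac{1+\sum_{j=s+1}^k(b-1)b^{j-s-1}\theta^{2j}}{b^{k-s}\theta^{2k+2}}\le\theta^{-2}T^{\nu s-k}+\frac{b-1}{T-1}.
$$
Since $1-(T-1)/(b-1)\le2(1-\theta^2)$, we get $1-\mathbb EM^2\le3(1-\theta^2)$ for $k\ge\nu s+C$. At each height from $1$ to $t-1$ the path has two nodes, and each has $b-1$ such branches. Hence $I(X_i;X_j\mid X_{R'})\le C\beta^{t-\nu s}$.

Take $H_s=\min\{h,\lceil\nu s\rceil+g\}$. By (1), a leaf of stage $s$ costs at most $C\sum_{t=H_s+1}^hb^{t-H_s}\beta^{t-\nu s}\le C\beta^g$. Choose the least integer $g\ge0$ with $Cn\beta^g\le\varepsilon$. The number of rounds is then at most $Cn^{\nu-1}b^g\le C(n/\varepsilon)^{\bar a(\theta)}$. ∎

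**Proof of Proposition 7, case 2.** Let $B$ be the set of leaves below a node $v$ of height $d$. By the chain rule and data processing,
$$
I(X_{B\setminus R};X_{B^c\setminus R}\mid X_R)\le I(X_B;X_{B^c})\le I(Z_v;X_B)\le(b\theta)^d\log q .
$$
For the last step, condition on the set of edges that copy. Then $X_B$ is independent of $Z_v$ unless such edges join $v$ to a leaf, which has probability at most $(b\theta)^d$.

Apply Lemma 3 with single leaves as batches and $W=b^d$. The divergence, averaged over the prompt and the delays, is at most $nb^{-(1+x)d}\log q$, and there are at most $2b^d$ rounds. Choose the least $d$ for which this bound is at most $\varepsilon$, and fix the best delays. If $d>h$, generate sequentially. ∎

### C.3 Prompts with Few Intervals

**Proof of the upper bound in Theorem 8.** Constants in this proof may depend on $\gamma$. Every interval of leaves is a disjoint union of the leaf sets of at most $2bh$ subtrees. The unprompted leaves therefore split into $J\le2bh(k+1)$ such sets, which we call *pieces*. For a piece with $n'$ leaves, Proposition 7 gives a fixed schedule with at most $CL$ rounds whose divergence, for the piece alone and without a prompt, is at most $c_3\varepsilon n'/n$. Here $c_3$ is a small constant.

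Revealing leaves outside a piece raises the cost of its batches by at most a constant factor. To see this, take two leaves of the piece. In (11) the outside leaves affect only $\phi_v$ at their nearest common ancestor. They multiply it by a function whose two values have ratio at most $w$. By Lemma 15, each conditional mutual information changes by a bounded factor. Moreover, the law of the piece under $P^y$ has density at most $2$ relative to $P$, because only the law of its root changes. The second identity in (1) now gives the claim. For small $c_3$, the first term in Lemma 3 is thus at most $\varepsilon/2$, however the pieces are interleaved.

Put $G=\lceil\sqrt{Jh/(L\varepsilon)}\rceil$. Group consecutive pieces into $\lceil J/G\rceil$ blocks of at most $G$ pieces, and run the pieces of each block one after another. A block has at most $CGL$ batches. It consists of the unprompted leaves of an interval, so at most $2bh$ nodes separate it from the other blocks. Hence $I(X_B;X_{B^c})\le2bh\log2$ under $P^y$.

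If $G\ge J$, there is one block and we take $W=1$. Otherwise $W=\lceil CJh/(G\varepsilon)\rceil$ makes $\mathbb E_\omega\mathcal E(\omega)\le\varepsilon/2$. In both cases some choice of delays meets the budget, and the number of rounds is at most
$$
CGL+W\le C\bigl(L+\sqrt{JhL/\varepsilon}\bigr)\le C\bigl(L+h\sqrt{kL/\varepsilon}\bigr).\qquad∎
$$
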